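# Computer model calibration with confidence and optimal size

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper constructs a confidence set for the best parameter of an inexact computer model that has coverage for every sample size and design, and it determines how small such a set can be. Size is measured by the largest excess loss of a parameter in the set. Under normal errors the minimax size is found up to absolute constants, for every design, kernel and discrepancy bound, and the set attains it. The set is consistent under a condition on the design that is also necessary. In regular problems it asymptotically lies within the efficient Wald ellipsoid, whose radius has order $n^{-1/2}$, whereas Plumlee's conservative and consistent set retains parameters at distance $n^{-1/4}$. Coverage, consistency and efficiency persist when the error distribution is symmetric but unknown.

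*Keywords*: Finite sample inference; Minimax optimality; Model discrepancy; Reproducing kernel Hilbert space; Semiparametric efficiency; Uncertainty quantification

## 1. Introduction

A computer model seldom reproduces a physical system at any value of its parameter. Calibration therefore seeks the parameter that brings the model closest to the system over the inputs of interest. The field data are noisy, and the inputs at which they were collected may represent the inputs of interest poorly. A confidence set for the best parameter must allow for both difficulties.

Kennedy and O'Hagan (2001) introduced a discrepancy function for this purpose and gave it a prior distribution. Frequentist work defines the best parameter by an $L_2$-projection. Tuo and Wu (2015) estimated it efficiently, Wong *et al.* (2017) proposed bootstrap regions, and Tuo (2019) and Xie and Xu (2021) gave further efficient procedures. Zhu and Xiong (2026) is a recent treatment of least squares calibration. The inference on the parameter in these papers is asymptotic and relies on a well-behaved design.

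Plumlee (2019) obtained a finite sample guarantee. Given a bound on the norm of the discrepancy, his conservative and consistent set, CCS, has coverage for any design (his theorem 2). It also excludes each fixed suboptimal parameter with probability tending to 1, provided that the inputs are independent draws with a bounded density ratio (his theorem 5). These theorems give no rate, and they leave open how much precision the finite sample guarantee must cost.

This paper answers that question with one set that has four properties.

(a) *Confidence*: it has coverage for every sample size and design (theorem 1).

(b) *Optimal size*: under normal errors, the largest excess loss in the set is minimax up to an absolute constant, for every design (theorem 3). The parameter space is arbitrary.

(c) *Consistency*: the largest excess loss vanishes along every design sequence for which consistency over all models is possible (theorem 4). Under Plumlee's sampling assumption it is $O(n^{-1/2})$.

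(d) *Efficiency*: in regular problems the set is asymptotically no larger than the efficient Wald ellipsoid (theorem 5).

Proposition 1 shows that CCS has none of properties (b), (c) and (d).

Section 2 gives the setting, Section 3 the construction and Section 4 its computation. Section 5 contains the main results. Section 6 relates them to earlier methods and identifies the ideas that are borrowed. Section 7 treats an unknown norm bound and Section 8 concludes. The longer proofs are in the appendices.

## 2. Setting and notation

### 2.1. Data and stochastic assumptions

The input space $\mathbb X$ is a separable metric space with a finite Borel measure $\mu$. The inner product and norm of $L_2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. Let $\kappa$ be a continuous positive semidefinite kernel with $\bar\kappa=\sup_x\kappa(x,x)<\infty$, and put $\kappa_x=\kappa(\cdot,x)$. Its reproducing kernel Hilbert space $\mathcal H$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The positive trace class operator $\Lambda=\int\kappa_x\otimes\kappa_x\,\mathrm d\mu(x)$, which is assumed to be non-zero, satisfies

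$$\langle\Lambda g,h\rangle=\langle g,h\rangle_\mu,\qquad g,h\in\mathcal H. \tag{1}$$

For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Hilbert–Schmidt norm and a superscript T marks the adjoint. The Euclidean norm is $|\cdot|$.

For a design $x_1,\ldots,x_n$ write $\Pi g=(g(x_1),\ldots,g(x_n))^{\mathrm T}$. The data are

$$Y=\Pi y+e,$$

where $y$ is nature's response. The computer model is a known family $\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is any non-empty set.

*Assumption 1.* The functions $y$ and $f_\theta$ are bounded and measurable, $y-f_\theta\in\mathcal H$, and $\|f_t-f_\theta\|\leqslant B$ for all $t,\theta\in\Theta$ and a known $B>0$.

A finite $B$ exists under assumption 2 of Plumlee (2019), and it depends on the model alone.

*Assumption 2.* The errors $e_i$ are independent of each other and of the design, with mean 0 and variances at most $v<\infty$. One of the following cases holds:

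- (K) their distribution is known;
- (S) each is symmetric about 0, with its distribution and $v$ unknown;
- (V) only $v$ is known.

Random designs are handled by conditioning, so the design is fixed unless stated otherwise.

### 2.2. Definition of the parameter

Let $l(g,h)=\|g-h\|_\mu^2$. The excess loss of a parameter and the size of a set $S\subset\Theta$ are

$$\Delta(\theta)=l(y,f_\theta)-\inf_{t\in\Theta}l(y,f_t),\qquad \Delta(S)=\sup_{\theta\in S}\Delta(\theta),$$

with $\Delta(\emptyset)=0$. The optimal parameters form $\Theta^*=\{\theta:\Delta(\theta)=0\}$.

Fix a discrepancy bound $\eta>0$. Following Plumlee (2019), let

$$I(\theta)=\{d\in\mathcal H:\ \|d\|\leqslant\eta,\ \ l(f_\theta+d,f_\theta)\leqslant l(f_\theta+d,f_t)\text{ for all }t\in\Theta\}.$$

Thus $y-f_\theta\in I(\theta)$ means that $\theta$ is optimal and its discrepancy obeys the bound. Call $y$ *admissible* if this holds for some $\theta$.

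*Definition 1.* Given $0<\alpha<1$, a set $S$ has sufficient coverage if $\mathbb P(\theta\in S)\geqslant1-\alpha$ whenever $y-f_\theta\in I(\theta)$.

This is the property that the proof of Plumlee's theorem 2 establishes for CCS. Guarantees for the sets below are proved through measurable events and measurable upper bounds, so they hold for inner probability and outer expectation. In lower bounds, competing sets are taken to be jointly measurable in the data and the parameter.

Throughout,

$$R=\max(B,\eta),\qquad\beta=\min(B,\eta),\qquad L=\log(1/\alpha).$$

## 3. Weighted and efficient sets

A *candidate* is a pair $(\theta,d)$ with $d\in I(\theta)$. Its residual is $u=Y-\Pi(f_\theta+d)$. The set CCS keeps $\theta$ if some candidate $(\theta,d)$ has $|u|^2$ at most the $(1-\alpha)$-quantile of $|e|^2$. That test treats all $n$ directions alike, although most of them say little about which parameter is best. The sets below weight the directions.

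### 3.1. Building the weights

Fix a working noise level $\sigma>0$. It need not be correct, except in theorem 3. For an operator $A$ on $\mathcal H$ define

$$r_A^2=\min_{W:\mathbb R^n\to\mathcal H}\big\{R^2\|A-W\Pi\|^2+\sigma^2\|W\|_F^2+\sigma^2L\|W\|^2\big\}, \tag{2}$$

where $W$ is linear. The criterion is continuous and strongly convex, so the minimizer exists and is unique. From now on, $W$ and $r$ denote the minimizer and $r_A$ for $A=\Lambda$, and $U$ and $s$ denote those for $A=\Lambda^{1/2}$. Both $r$ and $s$ are positive, and none of these quantities involves $Y$.

Thresholds come from a *reference vector* $\tilde u$. In case (K) it is an independent copy of $e$. In case (S) it is $u$ with its entries multiplied by independent fair signs. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for its law and expectation given the data, and let

$$q_W(a)=\min\{q:\tilde{\mathbb P}(\|W\tilde u\|\leqslant q)\geqslant1-a\}.$$

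In case (V) put $q_W(a)=(v/a)^{1/2}\|W\|_F$. Define $q_U$ in the same way.

### 3.2. Weighted set WS

The set WS consists of those $\theta$ for which some candidate $(\theta,d)$ satisfies

$$\|Wu\|\leqslant q_W(\alpha/2)\quad\text{and}\quad\|Uu\|\leqslant q_U(\alpha/2). \tag{3}$$

It has properties (a)–(c) of Section 1.

### 3.3. Efficient set ES

Property (d) requires a sharper test when all the serious rivals of $\theta$ are close to it. Let $\gamma=\alpha/(2+\log n)$. For a candidate $(\theta,d)$ define

$$\delta(t)=l(f_\theta+d,f_t)-l(f_\theta+d,f_\theta)\geqslant0,\qquad \zeta=q_W(\gamma)+Br/\beta .$$

Its set of rivals is $T=\{t:\delta(t)\leqslant2B\zeta\}$, which contains $\theta$. Call the candidate *isolated* if

$$\zeta\sup_{t\in T}\|f_t-f_\theta\|\leqslant\beta r. \tag{4}$$

With $0/0=0$, define for $w\in\mathbb R^n$

$$M(w)=\sup_{t\in T}\frac{\langle Ww,f_t-f_\theta\rangle}{|W^{\mathrm T}(f_t-f_\theta)|},$$

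so that $0\leqslant M(w)\leqslant|w|$. Let $q_M(a)$ be the $(1-a)$-quantile of $M(\tilde u)$ under $\tilde{\mathbb P}$. An isolated candidate is accepted if

$$\|Wu\|\leqslant q_W(\gamma)\quad\text{and}\quad M(u)\leqslant q_M(\alpha-\gamma). \tag{5}$$

Any other candidate is accepted if it passes test (3). The set ES consists of the parameters of the accepted candidates. In case (V) we simply put ES = WS.

*Theorem 1.* Under assumptions 1 and 2, WS and ES have sufficient coverage for every $n$ and every design.

*Proof.* If $y-f_\theta\in I(\theta)$, then $(\theta,y-f_\theta)$ is a candidate with residual $e$. In case (K), its thresholds, its rivals and condition (4) are non-random, and $e$ has the law of $\tilde u$. In case (S), the same statements hold conditionally on $|e_1|,\ldots,|e_n|$. By the union bound, whichever test applies fails with probability at most $\alpha$. Case (V) follows from Markov's inequality. □

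## 4. Solving the optimization problems

Let $\lambda_1\geqslant\lambda_2\geqslant\ldots$ be the positive eigenvalues of $\Lambda$, padded with zeros if there are finitely many. Let $\phi_1,\phi_2,\ldots$ be the corresponding orthonormal eigenfunctions in $\mathcal H$, and let $P_m$ project onto the first $m$.

Replacing $\Lambda$ by $P_m\Lambda$ in problem (2), and confining the range of the weights to that of $P_m$, gives a convex programme in $mn$ variables. Its solution has criterion (2) at most $r^2+R^2\lambda_{m+1}^2$, because $P_mW$ is feasible and $\|(I-P_m)\Lambda\|=\lambda_{m+1}$. The corresponding bound for $U$ is $s^2+R^2\lambda_{m+1}$. The proof of theorem 1 applies to any weights that do not involve $Y$, so this approximation does not affect coverage.

In cases (K) and (V) the thresholds in test (3) are the same for all candidates. Membership of WS is then a convex feasibility problem in $d$. If $\Theta$ is finite, $d$ can be projected onto the span of the functions $\kappa_{x_i}$ and $\Lambda(f_t-f_\theta)$, which makes the problem finite dimensional, as in Plumlee's proposition 4. For ES, and in case (S), the thresholds depend on $d$ and no convex formulation is claimed.

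## 5. Size, consistency and efficiency

Assumptions 1 and 2 are in force from now on.

### 5.1. Optimal size for every design

Let $K=\eta+\sup_t\|y-f_t\|$, and define

$$X_W=K\|\Lambda-W\Pi\|+\|We\|,\qquad X_U=K\|\Lambda^{1/2}-U\Pi\|+\|Ue\|.$$

The upper bounds rest on a deterministic lemma.

*Lemma 1.* If a candidate $(\theta,d)$ passes test (3), then

$$\Delta(\theta)\leqslant2B\{X_W+q_W(\alpha/2)\}.$$

If in addition $y$ is admissible, then

$$\Delta(\theta)\leqslant4\eta\{X_W+q_W(\alpha/2)\}+2\{X_U+q_U(\alpha/2)\}^2.$$

If instead the candidate is isolated and passes test (5), then $\Delta(\theta)\leqslant2\beta r+\beta X_W^2/(2r)$.

*Theorem 2.* Let $S$ be WS or ES. Whether or not $y$ is admissible, $\mathbb E\Delta(S)\leqslant Cr$, where $C$ depends only on $\alpha,\sigma,v,\bar\kappa,B,\eta$ and $K$.

The main result gives the exact order in all the quantities at once. Define

$$\tau=\min(Br,\ \eta r+s^2). \tag{6}$$

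*Theorem 3.* Suppose that the errors are known to be $N(0,\sigma^2)$ and that $\alpha\leqslant0.1$. There is an absolute constant $c>0$ such that the following statements hold for every $\kappa,\mu,\sigma,\eta,B,\alpha,n$ and design.

(a) For every model and every admissible $y$,
$$\mathbb E\Delta(\mathrm{WS})\leqslant32\tau,\qquad\mathbb E\Delta(\mathrm{ES})\leqslant39\tau.$$

(b) There is a model that satisfies assumption 1 and for which every set $S$ with sufficient coverage has $\mathbb E\Delta(S)\geqslant c\tau$ at some admissible $y$.

The two terms in $\eta r+s^2$ have different origins. When $B>\eta$, the term $s^2$ is incurred even by exact models. The term $\eta r$ is the price of inexactness. Since $\tau$ can be computed before any response is observed, it can also serve as a design criterion.

### 5.2. Consistency

For a fixed sequence $x_1,x_2,\ldots$, consider the condition

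$$h\in\mathcal H\ \text{ and }\ \sum_{i=1}^\infty h(x_i)^2<\infty\quad\Longrightarrow\quad\|h\|_\mu=0. \tag{7}$$

*Theorem 4.* If condition (7) holds, then $r\to0$. Hence $\mathbb E\Delta(\mathrm{WS})\to0$ and $\mathbb E\Delta(\mathrm{ES})\to0$ for every model and every $y$.

If it fails and the errors are $N(0,\sigma^2)$, then there are a model with two parameter values, an admissible $y$ and a $\theta\notin\Theta^*$ such that $\inf_n\mathbb P(\theta\in S_n)>0$ for every sequence of sets $S_n$ with sufficient coverage.

Condition (7) holds if $\mu$-almost every point is a subsequential limit of the design, because $h$ is continuous and $h(x_i)\to0$. Each region may be visited arbitrarily rarely. A rate follows from a stronger assumption.

*Assumption 3.* The inputs are independent draws from a distribution $\nu$, and $\rho=\mathrm d\mu/\mathrm d\nu$ exists with $\int\rho^2\mathrm d\nu<\infty$.

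Plumlee's theorem 5 assumes that $\rho$ is bounded. Neither WS nor ES uses $\nu$ or $\rho$.

*Corollary 1.* Under assumption 3, $\mathbb E\Delta(\mathrm{WS})$ and $\mathbb E\Delta(\mathrm{ES})$ are $O(n^{-1/2})$. In the setting of theorem 3, no design gives a smaller order in the worst case.

*Proof.* Define $W_0w=n^{-1}\sum_iw_i\rho(x_i)\kappa_{x_i}$. Then $W_0\Pi$ is an average of independent operators with mean $\Lambda$. Inserting $W_0$ in problem (2) and bounding operator norms by Hilbert–Schmidt norms gives

$$\mathbb Er^2\leqslant n^{-1}\{R^2\bar\kappa^2+\sigma^2(1+L)\bar\kappa\}\int\rho^2\mathrm d\nu .$$

Theorem 2 gives the first claim. For any design $\|\Pi\|\leqslant(n\bar\kappa)^{1/2}$, so

$$\|\Lambda\|\leqslant\|\Lambda-W\Pi\|+\|W\|\|\Pi\|\leqslant r\{R^{-1}+(n\bar\kappa)^{1/2}/\sigma\}. \tag{8}$$

The second claim follows from theorem 3 and $\tau\geqslant\beta r$. □

### 5.3. Efficiency

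*Assumption 4.* Case (K) or (S) holds, the errors are identically distributed with variance $v>0$, and $\mathcal H$ is dense in $L_2(\nu)$. Furthermore:

(a) $\Theta\subset\mathbb R^p$ has an interior point $\theta^*\in\Theta^*$, and $\inf_{|t-\theta^*|>\epsilon}\Delta(t)>0$ for every $\epsilon>0$;

(b) near $\theta^*$, the map $t\mapsto f_t-f_{\theta^*}$ is continuously differentiable into $\mathcal H$, with gradient $\dot f_t$;

(c) $\nabla\Delta$ is differentiable at $\theta^*$ with positive definite derivative $2V$, and $\Omega=\int\psi\psi^{\mathrm T}\mathrm d\nu$ is non-singular, where $\psi=\rho\dot f_{\theta^*}$.

*Theorem 5.* Let assumptions 3 and 4 hold, and put $\bar\theta_n=\theta^*+V^{-1}n^{-1}\sum_i\psi(x_i)e_i$. For every $\epsilon>0$, with probability tending to 1,

$$\mathrm{ES}\subset\big\{\theta:\ n(\theta-\bar\theta_n)^{\mathrm T}V\Omega^{-1}V(\theta-\bar\theta_n)\leqslant v\chi^2_{p,1-\alpha}+\epsilon\big\}, \tag{9}$$

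where $\chi^2_{p,1-\alpha}$ is the $(1-\alpha)$-quantile of the $\chi^2_p$-distribution.

At $\epsilon=0$, region (9) is the Wald ellipsoid of an estimator with influence function $V^{-1}\psi(x)e$. This is the efficient influence function under normal errors. Indeed, perturbing $y$ in a direction $g\in\mathcal H$ has score $g(x)e/v$ and moves $\theta^*$ at rate $V^{-1}\int g\psi\,\mathrm d\nu$, and such $g$ are dense in $L_2(\nu)$. For uniform $\mu=\nu$ it is the influence function of Tuo and Wu (2015). Thus coverage at every sample size and design costs nothing to first order in regular problems.

## 6. Connections and contrasts with other methods

### 6.1. The conservative and consistent set

The gains in Section 5 cannot be obtained by a better analysis of CCS.

*Proposition 1.* Let the errors be $N(0,\sigma^2)$ and take any design sequence. Let $f_\theta=\theta g$, where $\|g\|\leqslant\beta/2$ and $\|g\|_\mu>0$. In each of the following cases $y$ is admissible and $\liminf_n\mathbb P(\theta_n\in\mathrm{CCS})>0$:

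(a) $\Theta=\{-1,1\}$, $y=n^{-1/4}g$ and $\theta_n=-1$, for which $\Delta(\theta_n)=4n^{-1/4}\|g\|_\mu^2$;

(b) $\Theta=[-1,1]$, $y=0$ and $\theta_n=n^{-1/4}$;

(c) $\Theta=[-1,1]$, $y=0$ and $\theta_n=1$, provided that $\sum_{i\leqslant n}g(x_i)^2=O(n^{1/2})$.

*Proof.* Take $d=g$ in case (a) and $d=0$ otherwise. Then $d\in I(\theta_n)$, and the residual is $e+b$, where $b$ is non-random and $|b|^2=O(n^{1/2})$. Hence $|e+b|^2=|e|^2+|b|^2+O_p(n^{1/4})$. The threshold of CCS is $n\sigma^2+O(n^{1/2})$, so the central limit theorem for $|e|^2$ gives the claim. □

Cases (a) and (b) contrast with corollary 1 and theorem 5. For case (c), take two inputs of equal weight and the identity kernel. Observe the second input only when $i$ is a perfect square, and let $g$ vanish at the first. Then condition (7) holds but CCS is inconsistent.

### 6.2. Minimax linear estimation

Choosing weights by worst-case bias and variance is classical. Donoho (1994) and Armstrong and Kolesár (2018) treated intervals for one linear functional. Juditsky and Nemirovski (2018) proved near optimality of linear estimates of a vector by duality with Gaussian priors, and Pathak *et al.* (2024) obtained sharp rates under elliptical constraints. Lemma 2 in Appendix A uses that duality.

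Those results concern linear targets. Here the target is the set of minimizers of a loss, which can depend discontinuously on $y$. The new steps in theorem 3 are the rate (6) and the models that force it while keeping each response within $\eta$ of its best fit. That non-convex models make small excess loss harder to achieve is known from Lee *et al.* (1998).

Conditions like (7) govern consistent point estimation in non-linear regression (Wu, 1981) and for linear functionals (Li, 1984). Theorem 4 is their counterpart for calibration sets. Lemma 3 in Appendix B is an operator version of the convergence of minimax weights to a Riesz representer, as in Hirshberg and Wager (2021).

### 6.3. Other confidence sets

The use of random signs follows Csáji *et al.* (2015), whose regions for correctly specified linear regression approach the usual ellipsoid (Weyer *et al.*, 2017). Spending a small level $\gamma$ to discard slack inequalities follows Romano *et al.* (2014). Romano and Wolf (2000) combined finite sample coverage with efficiency for a bounded mean.

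Takatsu and Kuchibhotla (2025) gave honest sets for general risk minimizers, with bounds on their diameter. Their risk is determined by the distribution of the data. In calibration it is determined by $\mu$, which the design need not resemble.

## 7. Specifying $\eta$

If no bound is available, one can be chosen from the design alone. Let $r_n(k)$ be the value of $r$ for the first $n$ inputs when $\eta=k$. Let $\eta_n$ be the largest positive integer $k\leqslant n$ with $r_n(k)\leqslant k^{-2}$, or 1 if there is none.

*Corollary 2.* Assume condition (7), and let $S_n$ be WS or ES built with $\eta_n$. For every $y$ satisfying assumption 1, $\mathbb E\Delta(S_n)\to0$. Moreover, for all sufficiently large $n$, $\mathbb P(\theta\in S_n)\geqslant1-\alpha$ for every $\theta\in\Theta^*$.

*Proof.* By theorem 4, $r_n(k)\to0$ for each $k$, so $\eta_n\to\infty$. Theorem 1 applies once $\eta_n\geqslant\sup_t\|y-f_t\|$. Since $K=O(\eta_n)$, $K/R=O(1)$ and $\beta\leqslant B$, the constant obtained for theorem 2 in Appendix A.1 is $O(\eta_n)$. Therefore $\mathbb E\Delta(S_n)=O(1/\eta_n)$. □

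## 8. Concluding remarks

Under normal errors, the quantity $\tau$ measures how precisely a given design can calibrate an inexact model with guaranteed coverage. The set ES attains this precision and is also efficient in regular problems.

The results have limits. Theorem 3 is a worst-case statement over models of diameter at most $B$, so a particular model may allow a smaller set, and its constants have not been optimized. Condition (4) is stringent, so the advantage of ES over WS may appear only in large samples. No numerical study is reported. The model is assumed to be available exactly, and emulation error is not treated.

## Appendix A: Proofs for Sections 5.1 and 5.2

### A.1. Proof of lemma 1 and theorem 2

For a candidate put $h=y-f_\theta-d$. Then $\|h\|\leqslant K$ and $u=\Pi h+e$, so

$$\Lambda h=(\Lambda-W\Pi)h-We+Wu. \tag{10}$$

Thus $\|\Lambda h\|\leqslant X_W+\|Wu\|$. In the same way $\|h\|_\mu=\|\Lambda^{1/2}h\|\leqslant X_U+\|Uu\|$. Expanding squares and using equation (1) gives

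$$l(y,f_\theta)-l(y,f_t)=2\langle\Lambda h,f_t-f_\theta\rangle-\delta(t). \tag{11}$$

As $\delta\geqslant0$, we have $\Delta(\theta)\leqslant2B\|\Lambda h\|$, which proves the first claim of the lemma.

If $y$ is admissible, choose $t$ with $d^*=y-f_t\in I(t)$. Then $f_t-f_\theta=h+d-d^*$, and equation (11) gives $\Delta(\theta)\leqslant2\|h\|_\mu^2+4\eta\|\Lambda h\|$. This proves the second claim.

For the third, test (5) and the inequality $x\leqslant a+x^2/(4a)$ with $a=Br/\beta$ give

$$\|\Lambda h\|\leqslant\zeta+\beta X_W^2/(4Br).$$

So expression (11) is at most $2\zeta\|f_t-f_\theta\|-\delta(t)+\beta X_W^2/(2r)$. The first two terms total at most $2\beta r$ if $t\in T$, by condition (4), and at most 0 if $t\notin T$. This proves lemma 1.

Let $W_i\in\mathcal H$ be the $i$th column of $W$. Since $|h(x_i)|\leqslant K\bar\kappa^{1/2}$, Markov's inequality shows that, in all three cases and for all candidates,

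$$q_W(a)\leqslant a^{-1/2}Z,\qquad Z=\Big(\sum_ie_i^2\|W_i\|^2\Big)^{1/2}+(v^{1/2}+K\bar\kappa^{1/2})\|W\|_F. \tag{12}$$

By lemma 1,

$$\Delta(S)\leqslant2B\{X_W+(2/\alpha)^{1/2}Z\}+2\beta r+\beta X_W^2/(2r).$$

Theorem 2 follows because $\mathbb EZ\leqslant(2v^{1/2}+K\bar\kappa^{1/2})r/\sigma$ and $(\mathbb EX_W^2)^{1/2}\leqslant(K/R+v^{1/2}/\sigma)r$.

### A.2. Proof of theorem 3, part (a)

A $b$-Lipschitz function of a standard normal vector exceeds its mean by more than $bx$ with probability at most $\exp(-x^2/2)$ (Boucheron *et al.* (2013), theorem 5.6). Since $2\log(2/\alpha)\leqslant3L$, this gives

$$q_W(\alpha/2)\leqslant\sigma\|W\|_F+\sigma(3L)^{1/2}\|W\|.$$

Admissibility gives $K\leqslant2\eta+B\leqslant3R$. The root mean square of $X_W+q_W(\alpha/2)$ is therefore at most

$$3R\|\Lambda-W\Pi\|+2\sigma\|W\|_F+\sigma(3L)^{1/2}\|W\|\leqslant4r,$$

by the Cauchy–Schwarz inequality. Similarly, that of $X_U+q_U(\alpha/2)$ is at most $4s$, and $\mathbb EX_W^2\leqslant10r^2$. Lemma 1 now gives

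$$\mathbb E\Delta(\mathrm{WS})\leqslant\min(8Br,\ 16\eta r+32s^2)\leqslant32\tau.$$

For ES, the isolated candidates add at most $7\beta r\leqslant7\tau$.

### A.3. Least favourable functions

*Lemma 2.* Let $A$ be $\Lambda$ or $\Lambda^{1/2}$. At least one of the following statements holds.

(i) There is an $h\in\mathcal H$ with $\|h\|\leqslant R$, $|\Pi h|^2\leqslant\sigma^2L$ and $\|Ah\|\geqslant r_A/3$.

(ii) There is a positive operator $Q$ of finite rank with $\operatorname{tr}Q\leqslant R^2$, $\|\Pi Q\Pi^{\mathrm T}\|\leqslant\sigma^2$ and $\operatorname{tr}(AQA)\geqslant r_A^2/4$.

*Proof.* Put $H=\{R^{-2}I+(\sigma^2L)^{-1}\Pi^{\mathrm T}\Pi\}^{-1}$ and

$$\omega=\|AH^{1/2}\|=\sup\{\|Ah\|:\ R^{-2}\|h\|^2+(\sigma^2L)^{-1}|\Pi h|^2\leqslant1\}.$$

The weights $W'=AH\Pi^{\mathrm T}/(\sigma^2L)$ satisfy $A-W'\Pi=AH/R^2$. Hence

$$R^2(A-W'\Pi)(A-W'\Pi)^{\mathrm T}+\sigma^2LW'W'^{\mathrm T}=AHA,$$

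and so

$$R\|A-W'\Pi\|\leqslant\omega,\qquad\sigma L^{1/2}\|W'\|\leqslant\omega. \tag{13}$$

Let $W''$ minimize criterion (2) with its last term removed, and call the minimum $r_0^2$. Let $P$ project onto the left singular vectors of $W''$ whose squared singular values exceed $\|W''\|_F^2/L$. Then $P$ has rank at most $L$, and $L\|(I-P)W''\|^2\leqslant\|W''\|_F^2$.

Insert $PW'+(I-P)W''$ in problem (2). The two parts have orthogonal ranges, so each squared norm is at most the sum of the contributions of the parts. The first part contributes at most $\omega^2$ to each of the three terms, and the second contributes at most $2r_0^2$ in total. Thus $r_A^2\leqslant3\omega^2+2r_0^2$. If $\omega>r_A/3$, statement (i) holds. Otherwise $r_0^2\geqslant r_A^2/3$, which we now assume.

Let $Q_0$ range over the positive operators of finite rank with trace at most $R^2$. For independent $h\sim N(0,Q_0)$ and $e\sim N(0,\sigma^2I)$, and linear $D:\mathbb R^n\to\mathcal H$, put

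$$F(D,Q_0)=\mathbb E\|Ah-D(\Pi h+e)\|^2=\operatorname{tr}\{(A-D\Pi)Q_0(A-D\Pi)^{\mathrm T}\}+\sigma^2\|D\|_F^2 .$$

Then $r_0^2=\min_D\sup_{Q_0}F$. Comparison with $D=0$ shows that both this minimum and each $\min_DF(D,Q_0)$ can be restricted to the weakly compact ball $\sigma\|D\|_F\leqslant R\|A\|$.

The minimax theorem of Sion (1958) permits the interchange of minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave and upper semicontinuous on a convex set in the other. These conditions hold here. So some $Q_0$ has $\min_DF(D,Q_0)\geqslant r_A^2/4$.

This minimum equals $\operatorname{tr}(AQA)$, where $Q$ is the conditional covariance of $h$ given $\Pi h+e$. We have $Q\preceq Q_0$. Also $\Pi Q\Pi^{\mathrm T}$ is the conditional covariance of $e$, so it is at most $\sigma^2I$. This proves statement (ii). □

### A.4. Proof of theorem 3, part (b)

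Say that a model *forces* $a$ if every set with sufficient coverage has $\sup_y\mathbb E\Delta(S)\geqslant a$, where the supremum is over admissible $y$. If $B\leqslant\eta$ then $\tau\leqslant\beta r$, and otherwise $\tau\leqslant2\max(\beta r,s^2)$. It therefore suffices to force an absolute multiple of $\beta r$ in all cases, and an absolute multiple of $s^2$ when $B>\eta$. We apply lemma 2 with $A=\Lambda$ for the first bound and with $A=\Lambda^{1/2}$ for the second.

*Step 1: alternative (i).* For any event $\mathcal E$, the Cauchy–Schwarz inequality applied to the normal likelihood ratio gives

$$\mathbb P_{y'}(\mathcal E)^2\leqslant\mathbb P_y(\mathcal E)\exp\{|\Pi(y-y')|^2/\sigma^2\}. \tag{14}$$

Take $h$ from statement (i), so that $\Lambda h\ne0$. Let $\iota=1$ if $B>\eta$ and $\iota=0$ otherwise. Set $\Theta=\{+,-\}$ and

$$y_\pm=\pm h/4,\qquad f_\pm=\pm\tfrac14\big(\beta\Lambda h/\|\Lambda h\|+\iota h\big).$$

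For either value of $\iota$ we have $\|f_+-f_-\|\leqslant B$ and $\|y_\pm-f_\pm\|\leqslant\eta$. Under either response, the parameter of the opposite sign has excess loss

$$4\langle y_+,f_+\rangle_\mu=(\beta\|\Lambda h\|+\iota\|h\|_\mu^2)/4.$$

Coverage at $y_-$ and inequality (14) give $\mathbb P_{y_+}(-\notin S)\leqslant\alpha^{3/8}<1/2$. The model therefore forces $\beta r/24$ when $A=\Lambda$, and $s^2/72$ when $A=\Lambda^{1/2}$ and $B>\eta$.

*Step 2: a resampling bound for alternative (ii).* Take $Q$ from statement (ii) and put $\epsilon=1/60$. Draw $h\sim N(0,\epsilon^2Q)$ and let $Y=\Pi h+e$. Draw $h'$ from the posterior of $h$, independently of $h$ given $Y$. Then $(h',Y)$ has the same law as $(h,Y)$. By Markov's inequality,

$$\mathbb P(\|h\|>R/4)\leqslant16\epsilon^2<0.005.$$

In coordinates that make the prior standard normal, the posterior precision is $I+\epsilon^2Q^{1/2}\Pi^{\mathrm T}\Pi Q^{1/2}/\sigma^2\preceq(1+\epsilon^2)I$. Hence every linear functional $\xi$ satisfies

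$$\operatorname{var}\{\xi(h)\mid Y\}\geqslant\operatorname{var}\{\xi(h)\}/(1+\epsilon^2). \tag{15}$$

Suppose that we have a model, a set $\mathcal A$ of prior probability at least 0.99 and a measurable map $t(\cdot)$ with $h-f_{t(h)}\in I\{t(h)\}$ for $h\in\mathcal A$. Suppose also that $X=X(h,h')\geqslant0$ is at most the excess loss of $t(h')$ under the response $h$, whenever $h,h'\in\mathcal A$.

Coverage, applied to $(h',Y)$, shows that the event $\{h,h'\in\mathcal A,\ t(h')\in S\}$ fails with probability at most $0.02+\alpha\leqslant0.12$. On this event $\Delta(S)\geqslant X$ under the response $h$. By the Cauchy–Schwarz inequality, the model forces

$$\mathbb EX-(0.12\,\mathbb EX^2)^{1/2}. \tag{16}$$

*Step 3: an exact model, for $B>\eta$.* Let $\Theta$ be the centred ball of radius $B/2$ in the range of $Q$, with $f_t=t$. Take $\mathcal A=\{h\in\Theta:\|h\|\leqslant B/4\}$, $t(h)=h$ and $X=\|h-h'\|_\mu^2$.

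As $h-h'$ is centred normal, $\mathbb EX^2\leqslant3(\mathbb EX)^2$. Inequality (15) gives $\mathbb EX\geqslant2\mathbb E\|h\|_\mu^2/(1+\epsilon^2)\geqslant\mathbb E\|h\|_\mu^2$. By bound (16) the model forces

$$0.4\,\mathbb E\|h\|_\mu^2. \tag{17}$$

This holds for either choice of $A$. For $A=\Lambda^{1/2}$ we have $\mathbb E\|h\|_\mu^2\geqslant\epsilon^2s^2/4$, which completes the bound in $s^2$.

*Step 4: a hypercube.* From now on $A=\Lambda$. Put $\xi_j(h)=\langle h,\phi_j\rangle_\mu$ and let $b_j$ be its prior standard deviation. Then $\sum_jb_j^2=\epsilon^2\operatorname{tr}(\Lambda Q\Lambda)$, so we can choose a finite $k$ with $\sum_{j\leqslant k}b_j^2\geqslant\epsilon^2r^2/9$. All sums below run over $j\leqslant k$.

Take $a_j\geqslant0$ proportional to $b_j$ with $\sum a_j^2=\beta^2/16$. Then

$$J:=\sum a_jb_j\geqslant\beta\epsilon r/12 .$$

For $t\in\{-1,1\}^k$ let $G_t=\sum t_ja_j\phi_j$. The $\phi_j$ are orthogonal in both $\mathcal H$ and $L_2(\mu)$. Hence $\|G_t\|=\beta/4$, and $m:=\|G_t\|_\mu^2=\sum a_j^2\lambda_j>0$ does not depend on $t$. Define

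$$N(h)=\max_t\langle h,G_t\rangle_\mu=\sum a_j|\xi_j(h)|.$$

Let $G(h)$ be the maximizer given by $t_j=\operatorname{sign}\xi_j(h)$, with $\operatorname{sign}0=1$, and put

$$X=N(h)-\langle h,G(h')\rangle_\mu .$$

Since $0\leqslant X\leqslant2N(h)$, we have $(\mathbb EX^2)^{1/2}\leqslant2J$. If $b_j>0$, then $\xi_j(h)$ and $\xi_j(h')$ are jointly normal, with correlation $c_j\leqslant\epsilon^2/(1+\epsilon^2)$ by inequality (15). Therefore

$$\mathbb EX=(2/\pi)^{1/2}\sum a_jb_j(1-c_j)\geqslant0.797J.$$

For this $X$, expression (16) is at least $J/10$.

If $B\leqslant\eta$, take the model $f_t=G_t$ and $\mathcal A=\{\|h\|\leqslant\eta/4\}$. Its diameter is $B/2$. The function $G(h)$ is a best fit to $h$, with discrepancy norm at most $\eta/2$, and the excess loss of $G(h')$ is $2X$. So this model forces $J/10$.

*Step 5: $B>\eta$.* The hypercube may now be too far from $h$ for admissibility, and we distinguish two cases.

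Suppose first that $m<400J$. The Cauchy–Schwarz and Bessel inequalities give

$$J^2\leqslant m\sum b_j^2/\lambda_j\leqslant m\,\mathbb E\|h\|_\mu^2.$$

So $\mathbb E\|h\|_\mu^2\geqslant J/400$, and by bound (17) the exact model forces $J/1000$.

Suppose next that $m\geqslant400J$. Work in the span of $\phi_1,\ldots,\phi_k$ and the range of $Q$. Let $f_t=t$ and

$$\Theta=\{t:\|t\|\leqslant B/2,\ N(t)\geqslant m\},\qquad\mathcal A=\{h:\|h\|\leqslant B/4,\ N(h)\leqslant m/2\}.$$

Since $\mathbb EN(h)\leqslant J$, the set $\mathcal A$ has prior probability at least 0.99. For $h\in\mathcal A$ put

$$t(h)=h+\{1-N(h)/m\}G(h).$$

Then $\|t(h)-h\|\leqslant\eta/4$ and $\langle t(h),G(h)\rangle_\mu=m$, so $t(h)\in\Theta$.

Every $t\in\Theta$ has $\langle t-h,G(t)\rangle_\mu\geqslant m-N(h)$. Hence $\|t-h\|_\mu^2\geqslant\{m-N(h)\}^2/m$, with equality at $t(h)$. Thus $t(h)$ is optimal for $h$ and its discrepancy obeys the bound.

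For $h,h'\in\mathcal A$ we have $\langle t(h')-h,G(h')\rangle_\mu=m-N(h)+X$. The excess loss of $t(h')$ under $h$ is therefore at least

$$\frac{\{m-N(h)+X\}^2-\{m-N(h)\}^2}{m}\geqslant\frac{2\{m-N(h)\}X}{m}\geqslant X.$$

By steps 2 and 4 this model forces $J/10$. As $J\geqslant\beta r/720$, the proof is complete.

### A.5. Proof of theorem 4

Assume condition (7). Let $\omega_n$ be the quantity $\omega$ of Appendix A.3 for $A=\Lambda$. Choose $h_n$ with $\|h_n\|\leqslant R$, $\sum_{i\leqslant n}h_n(x_i)^2\leqslant\sigma^2L$ and $\|\Lambda h_n\|\geqslant\omega_n/2$.

Every subsequence has a further subsequence that converges weakly, and hence pointwise, to some $h$. This limit has $\sum_ih(x_i)^2\leqslant\sigma^2L$, so $\Lambda h=0$. Compactness of $\Lambda$ gives $\|\Lambda h_n\|\to0$ along that subsequence. Thus $\omega_n\to0$.

Insert $P_mW'$ in problem (2). By inequalities (13),

$$r^2\leqslant R^2\lambda_{m+1}^2+(2+m/L)\omega_n^2 .$$

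Letting $n\to\infty$ and then $m\to\infty$ gives $r\to0$, and theorem 2 applies.

If condition (7) fails for $h$, scale it so that $\|h\|\leqslant B$. Let $\Theta=\{0,1\}$ and $f_\theta=\theta h$. Under $y=0$ the parameter 1 is suboptimal. Coverage at $y=h$ and inequality (14) give, for all $n$,

$$\mathbb P_0(1\in S_n)\geqslant(1-\alpha)^2\exp\Big\{-\sum_{i=1}^\infty h(x_i)^2/\sigma^2\Big\}>0 .$$

## Appendix B: Proof of theorem 5

### B.1. Limit of the weights

Let $W_0$ be as in the proof of corollary 1, and put $\Gamma=\int\rho(x)^2\kappa_x\otimes\kappa_x\,\mathrm d\nu(x)$. By the law of large numbers, $nW_0W_0^{\mathrm T}\to\Gamma$ in Hilbert–Schmidt norm and $n\|W_0\|_F^2\to\operatorname{tr}\Gamma$, almost surely.

*Lemma 3.* Under assumption 3, if $\mathcal H$ is dense in $L_2(\nu)$, then $\|\Lambda-W\Pi\|$ and $\|W-W_0\|_F$ are $o_p(n^{-1/2})$.

*Proof.* We first bound $r$ from above. Let $\Sigma=\int\kappa_x\otimes\kappa_x\,\mathrm d\nu$. Let $P$ project onto its $m$ leading eigenfunctions with positive eigenvalues, or onto all of them if there are fewer. Let $\Sigma^-$ invert $\Sigma$ on the range of $P$ and vanish on the orthogonal complement. Put

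$$E=\Lambda-W_0\Pi,\qquad \hat W=W_0+n^{-1}E\Sigma^-\Pi^{\mathrm T}.$$

Since $\|E\|_F=O_p(n^{-1/2})$, we have $\|\hat W-W_0\|_F=O_p(n^{-1})$. Since $n^{-1}\Pi^{\mathrm T}\Pi\to\Sigma$, we have $\Lambda-\hat W\Pi=E(I-P)+o_p(n^{-1/2})$. Moreover,

$$n\mathbb E\|E(I-P)\|_F^2\leqslant\bar\kappa\int\rho(x)^2\|(I-P)\kappa_x\|^2\mathrm d\nu(x).$$

The right-hand side tends to 0 as $m\to\infty$ by dominated convergence, because $\int\|(I-P)\kappa_x\|^2\mathrm d\nu=\operatorname{tr}\{(I-P)\Sigma\}\to0$. Inserting $\hat W$ in problem (2), with $m$ arbitrarily large, gives

$$nr^2\leqslant\sigma^2(\operatorname{tr}\Gamma+L\|\Gamma\|)+o_p(1). \tag{18}$$

Now put $D=n^{1/2}(W-W_0)$. Both $\|D\|_F$ and $\|D\Pi\|$ are $O_p(1)$. For fixed $g,g'\in\mathcal H$,

$$(D^{\mathrm T}g)^{\mathrm T}(n^{1/2}W_0^{\mathrm T}g)=n^{-1/2}\langle g,D\Pi g'\rangle+n^{-1/2}(D^{\mathrm T}g)^{\mathrm T}\Pi(\rho g-g').$$

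The first term is $o_p(1)$. The second has modulus at most $\|D\|\|g\|\{\|\rho g-g'\|_{L_2(\nu)}+o_p(1)\}$. By density, the left-hand side is $o_p(1)$. Taking $g$ to be a leading unit eigenfunction of $\Gamma$ gives $n\|W\|^2\geqslant\|\Gamma\|+o_p(1)$.

Next sum the left-hand side over an orthonormal basis $g_1,g_2,\ldots$ of $\mathcal H$. The terms with $j>k$ total at most $\|D\|_F(\sum_{j>k}n|W_0^{\mathrm T}g_j|^2)^{1/2}$ in modulus. The inner sum has mean $\sum_{j>k}\langle g_j,\Gamma g_j\rangle$, which tends to 0 as $k\to\infty$. So the Hilbert–Schmidt inner product of $D$ and $n^{1/2}W_0$ is $o_p(1)$, and

$$n\|W\|_F^2=\operatorname{tr}\Gamma+\|D\|_F^2+o_p(1).$$

Comparison with inequality (18) gives $nR^2\|\Lambda-W\Pi\|^2+\sigma^2\|D\|_F^2=o_p(1)$. □

### B.2. Completion of the proof

All stochastic orders below are uniform over the candidates accepted by ES. Write $h=y-f_\theta-d$, $\dot f=\dot f_{\theta^*}$ and $\ell_n=(n^{-1}\log n)^{1/2}$. Inner products with a gradient are taken componentwise.

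*Step 1: accepted candidates are isolated.* Since $\gamma\leqslant\alpha/2$, both tests imply that $\|Wu\|\leqslant q_W(\gamma)$. As $r=O_p(n^{-1/2})$, expressions (10) and (12) show that $\zeta$ and $\|\Lambda h\|$ are $O_p(\ell_n)$. In particular, $\|h\|_\mu^2\leqslant K\|\Lambda h\|=o_p(1)$.

Applying equation (11) at $t\in T$ and at $\theta^*$, and subtracting, gives

$$\Delta(t)\leqslant\delta(t)+2B\|\Lambda h\|=O_p(\ell_n).$$

By assumption 4, parts (a) and (c), $\sup_{t\in T}|t-\theta^*|=O_p(\ell_n^{1/2})$. By part (b), the left-hand side of condition (4) is then $O_p(\ell_n^{3/2})=o_p(n^{-1/2})$. By inequality (8), its right-hand side is at least a positive multiple of $n^{-1/2}$.

So, with probability tending to 1, every accepted candidate is isolated and passes test (5), and its $\theta$ lies in an open neighbourhood of $\theta^*$ where the model is differentiable. Because $\delta$ is continuous there and $\zeta>0$, the set $T$ contains a neighbourhood of $\theta$.

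*Step 2: the statistic is asymptotically $p$-dimensional.* For $t\in T$ with $t\ne\theta$, put $b=(t-\theta)/|t-\theta|$. Uniformly in $t$,

$$(f_t-f_\theta)/|t-\theta|=b^{\mathrm T}\dot f+o_p(1)\quad\text{in }\mathcal H.$$

Lemma 3 gives $n^{1/2}\|W\|=O_p(1)$ and, uniformly over unit vectors $b$,

$$n^{1/2}|W^{\mathrm T}(b^{\mathrm T}\dot f)|=|\Omega^{1/2}b|+o_p(1). \tag{19}$$

As $\Omega$ is non-singular, it follows that, simultaneously for all $w\in\mathbb R^n$,

$$M(w)\leqslant|\Omega^{-1/2}n^{1/2}\langle Ww,\dot f\rangle|+o_p(1)\,n^{1/2}\|Ww\|. \tag{20}$$

*Step 3: the threshold.* In case (K) put $\tilde e=\tilde u$. In case (S) let $\tilde e$ be $e$ multiplied by the signs that define $\tilde u$. We claim that

$$n\tilde{\mathbb E}\|W\tilde u-W_0\tilde e\|^2=o_p(1). \tag{21}$$

In case (K) the left-hand side is $nv\|W-W_0\|_F^2$, and lemma 3 applies. In case (S) it is at most

$$4n\sum_i(e_i^2+K^2\bar\kappa)\|(W-W_0)_i\|^2+2\bar\kappa\langle h,nW_0W_0^{\mathrm T}h\rangle .$$

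The first term is $o_p(1)$, by lemma 3 and Markov's inequality given the design. The second is $2\bar\kappa\int\rho h^2\mathrm d\mu+o_p(1)$. For every $a>0$,

$$\int\rho h^2\mathrm d\mu\leqslant a\|h\|_\mu^2+K^2\bar\kappa\int_{\rho>a}\rho^2\mathrm d\nu .$$

Step 1 and assumption 3 now prove claim (21).

We have $n^{1/2}\langle W_0\tilde e,\dot f\rangle=n^{-1/2}\sum_i\psi(x_i)\tilde e_i$, which does not depend on the candidate. Its reference law converges to $N(0,v\Omega)$ almost surely by Lindeberg's theorem. Indeed, it is a weighted sum of independent and identically distributed centred variables, with weights $n^{-1/2}\psi(x_i)$ in case (K) and $n^{-1/2}\psi(x_i)e_i$ in case (S). Finite second moments imply that its covariance tends to $v\Omega$ and that the largest weight tends to 0, almost surely.

Also $n\tilde{\mathbb E}\|W\tilde u\|^2\leqslant nZ^2=O_p(1)$. Since $\gamma\to0$, expressions (20) and (21) give

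$$q_M(\alpha-\gamma)\leqslant(v\chi^2_{p,1-\alpha})^{1/2}+o_p(1). \tag{22}$$

*Step 4: inversion.* In test (5), let $t\to\theta$ along a unit direction $b$. This gives

$$\langle Wu,b^{\mathrm T}\dot f_\theta\rangle\leqslant q_M(\alpha-\gamma)\,|W^{\mathrm T}(b^{\mathrm T}\dot f_\theta)|.$$

This holds for every $b$, and $\dot f_\theta=\dot f+o_p(1)$. So expressions (19) and (22) yield

$$|\Omega^{-1/2}n^{1/2}\langle Wu,\dot f_\theta\rangle|\leqslant(v\chi^2_{p,1-\alpha})^{1/2}+o_p(1). \tag{23}$$

The first-order condition for $d\in I(\theta)$ is $\langle d,\dot f_\theta\rangle_\mu=0$. Hence

$$\langle\Lambda h,\dot f_\theta\rangle=\langle y-f_\theta,\dot f_\theta\rangle_\mu=-\tfrac12\nabla\Delta(\theta)=-V(\theta-\theta^*)+o_p(1)|\theta-\theta^*|.$$

Lemma 3 gives $\langle We,\dot f_\theta\rangle=V(\bar\theta_n-\theta^*)+o_p(n^{-1/2})$ and $(\Lambda-W\Pi)h=o_p(n^{-1/2})$. Substitute these in equation (10) and use $\bar\theta_n-\theta^*=O_p(n^{-1/2})$ to obtain

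$$n^{1/2}\langle Wu,\dot f_\theta\rangle=n^{1/2}V(\bar\theta_n-\theta)+o_p(1)\,(1+n^{1/2}|\theta-\bar\theta_n|).$$

With inequality (23), this shows first that $n^{1/2}|\theta-\bar\theta_n|=O_p(1)$, and then that

$$n^{1/2}|\Omega^{-1/2}V(\theta-\bar\theta_n)|\leqslant(v\chi^2_{p,1-\alpha})^{1/2}+o_p(1)$$

uniformly over ES. This proves inclusion (9). □

## References

Armstrong, T. B. and Kolesár, M. (2018) Optimal inference in a class of regression models. *Econometrica*, **86**, 655–683.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford: Oxford University Press.

Csáji, B. C., Campi, M. C. and Weyer, E. (2015) Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Trans. Signal Process.*, **63**, 169–181.

Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

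Hirshberg, D. A. and Wager, S. (2021) Augmented minimax linear estimation. *Ann. Statist.*, **49**, 3206–3227.

Juditsky, A. and Nemirovski, A. (2018) Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, **46**, 1603–1629.

Kennedy, M. C. and O'Hagan, A. (2001) Bayesian calibration of computer models (with discussion). *J. R. Statist. Soc.* B, **63**, 425–464.

Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998) The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory*, **44**, 1974–1980.

Li, K.-C. (1984) Regression models with infinitely many parameters: consistency of bounded linear functionals. *Ann. Statist.*, **12**, 601–611.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024) Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, **52**, 2816–2850.

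Plumlee, M. (2019) Computer model calibration with confidence and consistency. *J. R. Statist. Soc.* B, **81**, 519–545.

Romano, J. P., Shaikh, A. M. and Wolf, M. (2014) A practical two-step method for testing moment inequalities. *Econometrica*, **82**, 1979–2002.

Romano, J. P. and Wolf, M. (2000) Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, **28**, 756–778.

Sion, M. (1958) On general minimax theorems. *Pacific J. Math.*, **8**, 171–176.

Takatsu, K. and Kuchibhotla, A. K. (2025) Honest inference for stochastic optimization. *Preprint arXiv:2501.07772*.

Tuo, R. (2019) Adjustments to computer models via projected kernel calibration. *SIAM/ASA J. Uncertain. Quantif.*, **7**, 553–578.

Tuo, R. and Wu, C. F. J. (2015) Efficient calibration for imperfect computer models. *Ann. Statist.*, **43**, 2331–2352.

Weyer, E., Campi, M. C. and Csáji, B. C. (2017) Asymptotic properties of SPS confidence regions. *Automatica*, **82**, 287–294.

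Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017) A frequentist approach to computer model calibration. *J. R. Statist. Soc.* B, **79**, 635–648.

Wu, C.-F. (1981) Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.*, **9**, 501–513.

Xie, F. and Xu, Y. (2021) Bayesian projected calibration of computer models. *J. Am. Statist. Ass.*, **116**, 1965–1982.

Zhu, X. and Xiong, S. (2026) Calibration for parametric regression under model misspecification. *Preprint arXiv:2612.50286*.
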